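\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\I}{\mathbf{I}_p}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tX}{\tilde{X}}
\newcommand{\tM}{\tilde{M}}
\newcommand{\tL}{\tilde{\Lambda}}

\title{\bf A Short Proof of the Limit Theorems for Hessians of Empirical Cumulant Generating Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this article, we give a short proof of the two limit theorems behind the multivariate normality test of Chan, Ling, Tang and Yam, which compares the Hessian of the empirical cumulant generating function of the scaled residuals with the identity matrix. Standardizing a sample changes its cumulant generating function only by a linear substitution and a linear term, so the individual residuals need not be expanded. One elementary law of large numbers then yields both theorems. Applied to third derivatives, it gives the asymptotic linear representation under the null hypothesis; applied to second derivatives, it gives the strong limits under fixed alternatives. The argument also reduces the influence function to two terms and provides the limiting covariance in closed form.
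\end{abstract}

\section{Introduction}\label{sec:intro}

Many tests of multivariate normality measure how far an empirical transform of the standardized data is from satisfying an identity that characterizes the normal law; see \citet{ebner2020} for a review. For instance, \citet{henze2020} used a differential equation for the moment generating function. Higher derivatives of the empirical cumulant generating function underlie the graphical methods of \citet{ghosh1996} and \citet{tran2024}. \citet{chan2023} based a test on the Hessian of this function and established its limiting behaviour under the null hypothesis and under fixed alternatives. In this article, we prove both of their theorems by a single short argument.

Let $X,X_1,X_2,\ldots$ be independent and identically distributed random vectors in $\R^p$ with mean $\mu$ and positive definite covariance matrix $\Sigma$. The null hypothesis is
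\begin{equation*}
H_0: X \text{ has a $p$-variate normal distribution}.
\end{equation*}
Write $\overline{X}_n:=n^{-1}\sum_{i=1}^nX_i$ and $S_n:=n^{-1}\sum_{i=1}^n(X_i-\overline{X}_n)(X_i-\overline{X}_n)^\top$. With probability one, $S_n\to\Sigma$, so $S_n$ is invertible for all large $n$; the values assigned to our statistics when it is singular play no role. Taking symmetric positive definite square roots, define the scaled residuals and their cumulant generating function by
\begin{equation*}
Z_{n,i}:=S_n^{-1/2}(X_i-\overline{X}_n),\qquad
\Lambda^{(n)}(t):=\log\Big(\frac1n\sum_{i=1}^ne^{t^\top Z_{n,i}}\Big).
\end{equation*}
Let $H_f$ be the Hessian of a function $f$, with entries $H_{f,ij}$, and let $e_1,\ldots,e_p$ be the standard basis of $\R^p$. The cumulant generating function of $N_p(0,\I)$ is $\|t\|^2/2$, whose Hessian is the identity matrix $\I$. Accordingly, for fixed points $t_l=(t_{l1},\ldots,t_{lp})^\top$, $l=1,\ldots,N$, \citet{chan2023} considered
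\begin{equation}\label{eq:stats}
H^{(n)}_N:=n\sum_{l=1}^N\sum_{i<j}H_{\Lambda^{(n)},ij}(t_l)^2,\qquad
D^{(n)}_N:=n\sum_{l=1}^N\sum_{i=1}^p\{H_{\Lambda^{(n)},ii}(t_{li}e_i)-1\}^2.
\end{equation}
(Their definition of $H^{(n)}_N$ first subtracts a diagonal matrix from the Hessian, which does not affect the entries with $i<j$.) For $p\ge2$, each statistic in \eqref{eq:stats} is centred and scaled by the sample mean and standard deviation of a fixed number, at least two, of independent Monte Carlo copies simulated from $N_p(0,\I)$. The test statistic $T^{(n)}_N$ is the larger of the two resulting values. For $p=1$, the test statistic is $U^{(n)}_N:=D^{(n)}_N$.\footnote{The factor $n$ is missing from equation (9) of \citet{chan2023}, but is required by their Theorem 2(a).}

The proofs of \citet{chan2023}, which are the only earlier proofs of their theorems known to us, follow the method of \citet{henze1997} and \citet{henze2020}. The factor $e^{t^\top(Z_{n,i}-X_i)}$ is expanded for every observation, separately in the empirical moment generating function, its gradient and its Hessian. This produces twelve terms, which are analysed with a bound on $\max_i\|X_i\|$ and an explicit expansion of $S_n^{-1/2}$, and are then recombined. For fixed alternatives, the three expansions are repeated with almost sure rates of convergence.

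We take the logarithm first. The sample mean then drops out exactly, and the sample covariance matrix enters only through a linear change of variables. The resulting displacement of the argument $t$ is negligible under $H_0$ because the third derivatives of $\|t\|^2/2$ vanish. The only probabilistic tools needed for the two theorems are the strong law of large numbers and Chebyshev's inequality.

The ingredients have precedents. The transformation rule for the Hessian of a cumulant generating function is familiar in independent component analysis; see \citet{yeredor2000} and \citet{podosinnikova2016}. Locally uniform convergence of empirical generating functions is classical; see \citet{feuerverger1989}. That an estimated parameter may be ignored when the derivative of the limit vanishes is the principle studied by \citet{randles1982}. Finally, identity \eqref{eq:difference} below exhibits the test as a comparison of two covariance estimates, in the spirit of \citet{kankainen2007}. Our contribution is to combine these ideas, and the proofs do not rely on results from these papers.

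Section \ref{sec:null} treats the null hypothesis, and Section \ref{sec:consistency} treats fixed alternatives. Section \ref{sec:conclusion} contains closing remarks. The proofs are given in the Appendix.

\section{Asymptotic Null Distribution}\label{sec:null}

We compare the scaled residuals with the observations standardized by the true parameters. Put $\tX:=\Sigma^{-1/2}(X-\mu)$, define $\tX_i$ likewise, and let
\begin{equation*}
\tM(t):=\E(e^{t^\top\tX}),\quad
\tM^{(n)}(t):=\frac1n\sum_{i=1}^ne^{t^\top\tX_i},\quad
\tL:=\log\tM,\quad \tL^{(n)}:=\log\tM^{(n)}.
\end{equation*}
Let $\Theta$ be the interior of $\{t:\tM(t)<\infty\}$, and set $A_n:=\Sigma^{1/2}S_n^{-1/2}$. Neither of the following lemmas assumes normality. The first describes the effect of standardization exactly.

\begin{lemma}\label{lem:identity}
If $S_n$ is invertible, then for every $t\in\R^p$,
\begin{align}
H_{\Lambda^{(n)}}(t)&=A_n^\top H_{\tL^{(n)}}(A_nt)A_n,\label{eq:chain}\\
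H_{\Lambda^{(n)}}(t)-\I&=A_n^\top\{H_{\tL^{(n)}}(A_nt)-H_{\tL^{(n)}}(0)\}A_n.\label{eq:difference}
\end{align}
\end{lemma}

The second is a law of large numbers in which the argument is allowed to move.

\begin{lemma}\label{lem:lln}
Let $t\in\Theta$. On an event of probability one, $\partial\tL^{(n)}(u_n)\to\partial\tL(t)$ for every sequence $u_n\to t$ and every partial derivative $\partial$ of any order.
\end{lemma}

Together they give the main theorem.

\begin{thm}[\citealp{chan2023}, Theorem 1]\label{thm:null}
Assume $H_0$ and fix $t\in\R^p$. Then
\begin{equation*}
\sqrt n\,(H_{\Lambda^{(n)}}(t)-\I)=\frac1{\sqrt n}\sum_{i=1}^nh(\tX_i;t)+o_p(1),
\end{equation*}
where
\begin{equation}\label{eq:h}
h(x;t):=e^{t^\top x-\|t\|^2/2}\{(x-t)(x-t)^\top-\I\}-(xx^\top-\I).
\end{equation}
The entries of $h(\tX;t)$ have mean zero and finite variance.
\end{thm}

\citet{chan2023} take $\mu=0$ and $\Sigma=\I$, so that $\tX_i=X_i$, and express $h$ through five auxiliary functions. Section \ref{app:agree} verifies that their expression equals \eqref{eq:h} once a misprinted exponent is corrected.

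By Theorem \ref{thm:null} and the central limit theorem, the finite-dimensional distributions of $\sqrt n(H_{\Lambda^{(n)}}-\I)$ converge to those of a centred Gaussian matrix field $G$ with the same covariances as $h(\tX;\cdot)$. With $\delta_{ij}$ denoting the Kronecker delta, these are
\begin{equation}\label{eq:cov}
\operatorname{Cov}(G_{ij}(u),G_{km}(v))
=\frac{\partial^2}{\partial v_k\partial v_m}\big(v_iv_je^{u^\top v}\big)-\delta_{ik}\delta_{jm}-\delta_{im}\delta_{jk}.
\end{equation}
The continuous mapping theorem now gives
\begin{equation*}
(H^{(n)}_N,D^{(n)}_N)\stackrel{d}{\to}(H_N,D_N):=
\Big(\sum_{l=1}^N\sum_{i<j}G_{ij}(t_l)^2,\ \sum_{l=1}^N\sum_{i=1}^pG_{ii}(t_{li}e_i)^2\Big).
\end{equation*}
Suppose that $p\ge2$ and some $t_l\ne0$. Since \eqref{eq:cov} gives $\operatorname{Var}G_{ij}(u)\ge e^{\|u\|^2}-1$, both $H_N$ and $D_N$ are nonzero weighted sums of independent $\chi^2_1$ variables, and so have no atoms. The sample standard deviation of two or more independent copies of either is therefore positive almost surely. Applying the continuous mapping theorem jointly to the data and the Monte Carlo samples, we obtain $T^{(n)}_N\stackrel{d}{\to}T_N$, where $T_N$ is formed by the same rule from $(H_N,D_N)$ and independent copies of this pair.

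\section{Consistency}\label{sec:consistency}

The same two lemmas give the strong limits for a general law of $X$. We only need $\tM$ to be finite near the points at which its derivatives are evaluated. This is automatic when the moment generating function of $X$ is finite everywhere.

\begin{thm}[\citealp{chan2023}, Theorem 2]\label{thm:consistency}
For each $t\in\Theta$, $H_{\Lambda^{(n)}}(t)\to H_{\tL}(t)$ almost surely. Consequently, if all the points $t_l$ and $t_{li}e_i$ lie in $\Theta$, the following hold almost surely.
\begin{enumerate}
\item[(a)] For $p=1$,
\begin{equation*}
\frac{U^{(n)}_N}{n}\to\sum_{l=1}^N\{\tL''(t_l)-1\}^2.
\end{equation*}
\item[(b)] For $p\ge2$,
\begin{equation*}
\frac{H^{(n)}_N}{n}\to\sum_{l=1}^N\sum_{i<j}H_{\tL,ij}(t_l)^2,\qquad
\frac{D^{(n)}_N}{n}\to\sum_{l=1}^N\sum_{i=1}^p\{H_{\tL,ii}(t_{li}e_i)-1\}^2.
\end{equation*}
\end{enumerate}
\end{thm}

To deduce consistency, suppose that $X$ is not normal and that $\tM$ is finite on an open ball $\mathcal{B}$ centred at the origin. For $t_1,\ldots,t_N\in\mathcal{B}$, the limit of $(H^{(n)}_N+D^{(n)}_N)/n$ is $\sum_lF(t_l)$, where
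\begin{equation*}
F(u):=\sum_{i<j}H_{\tL,ij}(u)^2+\sum_{i=1}^p\{H_{\tL,ii}(u_ie_i)-1\}^2.
\end{equation*}
If $F$ vanished on $\mathcal{B}$, then, since $\nabla\tL(0)=0$, integration along the segments from $0$ to $u_ie_i$ and from $u_ie_i$ to $u$ would give $\partial\tL(u)/\partial u_i=u_i$ for each $i$. Hence $\tL(u)=\|u\|^2/2$ on $\mathcal{B}$, and $X$ would be normal. Thus $F$ is a real-analytic function on $\mathcal{B}$ that is not identically zero, and its zero set has Lebesgue measure zero.

It follows that, for any $N\ge1$ and almost every choice of the points in $\mathcal{B}$, at least one statistic in \eqref{eq:stats} tends to infinity almost surely. By Section \ref{sec:null}, the Monte Carlo means and standard deviations are $O_p(1)$, and the null critical values at a fixed level are bounded. The power of the test therefore tends to one.

\section{Conclusion}\label{sec:conclusion}

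Both limit theorems of \citet{chan2023} follow from the chain rule and a law of large numbers for derivatives of the empirical cumulant generating function. Under $H_0$, estimating the mean has no effect on the Hessian, and estimating the covariance matrix contributes just the term $-(xx^\top-\I)$ in \eqref{eq:h}. The test itself is unchanged, so we refer to their simulations for its finite-sample performance.

Our argument is local in $t$, which suffices for the statistics in \eqref{eq:stats}. Statistics that integrate over all of $\R^p$, such as that of \citet{henze2020}, would require additional control for large $\|t\|$.

\section{Appendix}

We first record the behaviour of $A_n$. The map $S\mapsto S^{-1/2}$ is differentiable at $\Sigma$, since for any $c$ exceeding the largest eigenvalue of $\Sigma$ it is given nearby by the power series $c^{-1/2}\sum_{k\ge0}\binom{-1/2}{k}(S/c-\I)^k$. The strong law gives $S_n\to\Sigma$ almost surely, and under $H_0$ Chebyshev's inequality gives $S_n-\Sigma=O_p(n^{-1/2})$. Hence
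\begin{equation}\label{eq:An}
A_n\to\I\ \text{ almost surely},\qquad\text{and}\qquad A_n-\I=O_p(n^{-1/2})\ \text{ under }H_0.
\end{equation}

\subsection{Proofs for Section \ref{sec:null}}

\begin{proof}[Proof of Lemma \ref{lem:identity}]
With $b_n:=S_n^{-1/2}(\overline{X}_n-\mu)$, we have $Z_{n,i}=A_n^\top\tX_i-b_n$, so that
\begin{equation*}
\Lambda^{(n)}(t)=\tL^{(n)}(A_nt)-t^\top b_n.
\end{equation*}
Differentiating twice gives \eqref{eq:chain}. The matrix $H_{\Lambda^{(n)}}(0)$ is the sample covariance matrix of the $Z_{n,i}$, which is $\I$. Subtracting the case $t=0$ from \eqref{eq:chain} therefore gives \eqref{eq:difference}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lln}]
Since $t\in\Theta$ and $e^{2r\|x\|}\le\sum_{\sigma\in\{-1,1\}^p}e^{2r\sigma^\top x}$ for $r>0$, we can choose $r>0$ with $\E(e^{t^\top\tX+2r\|\tX\|})<\infty$. Then $w_k(x):=\|x\|^ke^{t^\top x+r\|x\|}$ satisfies $\E w_k(\tX)<\infty$ for all $k\ge0$, and it bounds every $k$th order partial derivative of $u\mapsto e^{u^\top x}$ on the ball $\|u-t\|\le r$. In particular, $\tM$ may be differentiated under the expectation. For $\partial$ of order $k$ and $u$ in this ball, the mean value theorem gives
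\begin{equation*}
|\partial\tM^{(n)}(u)-\partial\tM(t)|\le
\|u-t\|\,\frac1n\sum_{i=1}^nw_{k+1}(\tX_i)+|\partial\tM^{(n)}(t)-\partial\tM(t)|.
\end{equation*}
By the strong law, there is an event of probability one on which, for each of the countably many $\partial$, the average on the right stays bounded and the last term tends to zero. On this event, $\partial\tM^{(n)}(u_n)\to\partial\tM(t)$ whenever $u_n\to t$. Each derivative of $\log f$ is a continuous function of $f>0$ and finitely many derivatives of $f$. As $\tM(t)>0$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:null}]
Under $H_0$, we have $\tL(u)=\|u\|^2/2$, whose third derivatives are zero. Apply the mean value theorem to each entry of $H_{\tL^{(n)}}$ on the segment from $t$ to $A_nt$. Almost surely, the intermediate points tend to $t$, so by Lemma \ref{lem:lln} the third derivatives of $\tL^{(n)}$ at these points tend to zero. Since $A_nt-t=O_p(n^{-1/2})$ by \eqref{eq:An},
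\begin{equation}\label{eq:freeze}
H_{\tL^{(n)}}(A_nt)=H_{\tL^{(n)}}(t)+o_p(n^{-1/2}).
\end{equation}

Next, let $\ell(x;t):=e^{t^\top x-\|t\|^2/2}$ and $L_n(t):=n^{-1}\sum_{i=1}^n\ell(\tX_i;t)$. Then $L_n(t)-1$, $\nabla L_n(t)$ and $H_{L_n}(t)$ are the respective averages, over $x=\tX_1,\ldots,\tX_n$, of
\begin{equation*}
\ell(x;t)-1,\qquad \ell(x;t)(x-t),\qquad \ell(x;t)\{(x-t)(x-t)^\top-\I\}.
\end{equation*}
These terms have finite variances, and they have mean zero because $\ell(\cdot\,;t)$ is the density of $N_p(t,\I)$ with respect to $N_p(0,\I)$. All three averages are thus $O_p(n^{-1/2})$. From $\tL^{(n)}(t)=\|t\|^2/2+\log L_n(t)$, we get
\begin{equation}\label{eq:linear}
H_{\tL^{(n)}}(t)=\I+\frac{H_{L_n}(t)}{L_n(t)}-\frac{\nabla L_n(t)\nabla L_n(t)^\top}{L_n(t)^2}
=\I+H_{L_n}(t)+O_p(n^{-1}).
\end{equation}
Substituting \eqref{eq:freeze} into \eqref{eq:difference}, and using \eqref{eq:linear} at $t$ and at $0$, we obtain
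\begin{equation*}
\sqrt n\,(H_{\Lambda^{(n)}}(t)-\I)=A_n^\top\big[\sqrt n\,\{H_{L_n}(t)-H_{L_n}(0)\}+o_p(1)\big]A_n.
\end{equation*}
The first term in the square brackets is $n^{-1/2}\sum_{i=1}^nh(\tX_i;t)$, which is $O_p(1)$. Since $A_n\to\I$, the theorem follows.
\end{proof}

\begin{proof}[Proof of \eqref{eq:cov}]
We have $\E\{\ell(\tX;u)\ell(\tX;v)\}=e^{u^\top v}$. Differentiating under the expectation, as justified in the proof of Lemma \ref{lem:lln}, and writing $\ell_{ij}$ for the second derivatives of $\ell$ in its second argument, we find
\begin{equation*}
C(u,v):=\E\{\ell_{ij}(\tX;u)\ell_{km}(\tX;v)\}=\frac{\partial^2}{\partial v_k\partial v_m}\big(v_iv_je^{u^\top v}\big).
\end{equation*}
As $h_{ij}(x;u)=\ell_{ij}(x;u)-\ell_{ij}(x;0)$, the required covariance is $C(u,v)-C(u,0)-C(0,v)+C(0,0)$. Each of the last three values of $C$ equals $\delta_{ik}\delta_{jm}+\delta_{im}\delta_{jk}$.
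\end{proof}

\subsection{Proof for Section \ref{sec:consistency}}

\begin{proof}[Proof of Theorem \ref{thm:consistency}]
By \eqref{eq:An}, Lemma \ref{lem:lln} applies with $u_n=A_nt$. Hence \eqref{eq:chain} gives
\begin{equation*}
H_{\Lambda^{(n)}}(t)=A_n^\top H_{\tL^{(n)}}(A_nt)A_n\to H_{\tL}(t)\quad\text{almost surely}.
\end{equation*}
Using this at the finitely many points in \eqref{eq:stats} proves (a) and (b).
\end{proof}

\subsection{Agreement with the Original Formula}\label{app:agree}

This subsection only compares two formulas and is not used in the proofs above. Put $a:=e^{\|t\|^2/2}$, $B:=xx^\top-\I$ and $P:=\I+tt^\top$. In this notation, the auxiliary functions of \citet{chan2023} are
\begin{align*}
f_0&=a\{-t^\top x-\tfrac12t^\top Bt\},\\
f_1&=a\{-Px-\tfrac12(\I+P)Bt\},\\
f_2&=a\Big\{-\tfrac12(BP+PB)-xt^\top-tx^\top-(t^\top x)P\\
&\qquad\quad-\tfrac12\sum_{k=1}^p\big(e_kt^\top+te_k^\top+(e_k^\top t)P\big)(e_k^\top Bt)\Big\},\\
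g_1&=ae^{t^\top x}\{(x-t)(x-t)^\top-\I\},\\
g_2&=a\{f_2+f_0P-tf_1^\top-f_1t^\top-2f_0\I\}.
\end{align*}
Their influence function is $a^{-2}(g_1+g_2)$. The factor is printed as $e^{-\|t\|}$ in their Theorem 1, but their proof uses the correct value $a^{-2}=e^{-\|t\|^2}$. With $c:=f_0/a$ and $y:=x+Bt$, collecting terms gives
\begin{equation*}
f_1/a=ct-y,\qquad f_2/a=cP-B-yt^\top-ty^\top.
\end{equation*}
Therefore $a^{-2}g_2=-B+2c(P-tt^\top-\I)=-B$. Since $a^{-2}g_1$ is the first term of \eqref{eq:h}, we conclude that $a^{-2}(g_1+g_2)=h$.

\end{document}
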